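# Exact frequentist inference from catalytic prior distributions

Claude

*Autonomous unpublished manuscript*

**A catalytic prior is the weighted likelihood of a synthetic dataset. We prove that a bounded number of synthetic observations per parameter turns posterior probabilities into exact P values. In a logistic or Poisson regression with $p$ coefficients, maximize the posterior probability of a one-sided hypothesis over all synthetic datasets of total weight $Cp$, with offsets allowed. The result is a valid P value for every sample size, every covariate matrix, every value of the nuisance parameters, and every level below $1/2$. The constant $C$ is universal. The same synthetic data make the usual normal calibration of the likelihood ratio test valid in finite samples. The resulting intervals have asymptotically optimal length in balanced designs with $p^2=o(n)$. The order of the weight cannot be improved: with weight $(1-\eta)p$, coverage can tend to zero.**

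catalytic priors | synthetic data | exact confidence intervals | nuisance parameters | robust Bayesian analysis

Huang, Stein, Rubin, and Kou (1) introduced catalytic priors to obtain Bayesian inferences with good frequency properties when the sample is too small for standard likelihood theory. Their theorems concern the prior itself: it is proper, and it converges as the synthetic sample grows. Coverage was studied by simulation, and nominal 95% intervals covered between about 86% and 98% of the time in their main example. This leaves open what a catalytic posterior guarantees in repeated sampling, and how much synthetic data a guarantee requires.

The simplest case has a complete answer. Suppose $y$ successes are observed in $n$ trials. A catalytic prior of weight 1 with synthetic response $y^*\in(0,1)$ gives the success probability the posterior distribution
$$\mathrm{Beta}(y+y^*,\ n-y+1-y^*).$$
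As $y^*$ varies, the equal-tailed credible intervals sweep out the Clopper–Pearson interval (2). Thus a Bayesian conclusion that no single synthetic observation can overturn is an exact frequentist conclusion.

This fact rests on an identity between binomial and beta tails, and no such identity is available for a general regression. With continuous covariates, conditioning on the sufficient statistics for the nuisance parameters typically determines the whole response vector. The maximum likelihood estimate may not exist, and normal approximations can be arbitrarily poor.

We show that the principle nevertheless holds in every logistic regression, and in a large class of other exponential families, once the single synthetic observation is replaced by $Cp$ of them. Clogg et al. (3) used a synthetic sample of total weight $p$ in the census application that motivated ref. 1. Our results show that this is the order of weight at which exact frequentist validity begins.

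> **Significance.** Posterior probabilities are often read as confidence statements, but the justification is usually a large-sample approximation. We show that the discrepancy can be measured in observations and never exceeds a fixed multiple of the number of parameters. If no synthetic dataset of that weight can overturn a finding, the finding is significant in the exact frequentist sense, however sparse or collinear the data are.

## Related Methods

Exact links between posterior probabilities and P values are known in special models, including the $2\times2$ table (4) and location families (5). Zubkov and Serov (6) showed that a shift of one observation makes the normal approximation to the binomial signed likelihood root conservative. Gaffke's interval for a bounded mean, recently proved valid by Vlassis and Thomas (see ref. 7), adds one extreme observation to the Bayesian bootstrap. Walley proposed classes of priors with bounded logarithmic derivative (8), and he obtained frequentist validity from contamination classes at the price of wider intervals (9). The idea of maximizing over a class of priors comes from these works. They do not give a validity theorem for synthetic-data priors in regression.

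For general models, matching priors (10) and Bernstein–von Mises theorems (11) give approximate agreement under regularity conditions. Estimators based on synthetic data have also been analyzed in proportional asymptotics (12, 13). An approximation with an additive error cannot give validity at all levels.

Finite-sample inference for logistic regression has used other tools. One can condition (14) or maximize a sampling probability over the nuisance parameters (15). Joint likelihood ratio regions need a threshold of order $p\log(en/p)$ in the worst case (16). The dimension-free intervals of ref. 17 require a condition on the unknown information matrix and are wider than the asymptotic ones. Theorem 1 needs no such condition, and it keeps the nominal posterior level and the nominal normal quantile.

Our proofs use the self-concordance inequality of Bach (18) and the classical combination of exponential tilting with the Berry–Esseen theorem (e.g., ref. 19).

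## Formulation

**Working Models.** Let $\mathcal X\subset\mathbb R^p$ be a compact set of covariate vectors that spans $\mathbb R^p$. Let $B$ be the convex hull of $\mathcal X\cup-\mathcal X$.

**Condition 1.** *The log likelihood is $\beta\cdot T-A_0(\beta)$ for $\beta\in\mathbb R^p$, where $T=\sum_{i=1}^nT_i$ and the $T_i$ are the sufficient statistics of independent observations. For each $i$, either any two possible values of $T_i$ differ by an element of $B$, or $T_i=Y_ix_i$ with $Y_i$ Poisson and $x_i\in\mathcal X$.*

Logistic, binomial, and Poisson regressions with covariates in $\mathcal X$ satisfy this condition. For a suitable $\mathcal X$, so do multinomial logit models and independent samples from any exponential family with a bounded sufficient statistic. The covariate matrix need not have full rank.

**Catalytic Priors with Offsets.** Let $\mathcal C_\tau$ be the class of proper priors
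$$\pi(\beta)\propto\prod_{j=1}^M\left\{\frac{\exp(Y_j^*\eta_j)}{1+\exp(\eta_j)}\right\}^{\tau_j},\qquad \eta_j=X_j^*\cdot\beta+o_j, \tag{1}$$
where $X_j^*\in\mathcal X$, $Y_j^*\in[0,1]$, $o_j\in\mathbb R$, $\tau_j>0$, and $\sum_j\tau_j\le\tau$. With $o_j=0$ and $\tau_j=\tau/M$, this is the catalytic prior of ref. 1 for logistic regression. Offsets are a standard way to recenter a data augmentation prior (20), and regression software accepts them along with weights.

**Upper Probabilities and Envelope Intervals.** Fix $v\ne0$ and a hypothesis $H=\{\beta:v\cdot\beta\le\psi_0\}$. For $\pi\in\mathcal C_\tau$, let $\Pi$ be the posterior, $L$ its log density, and $\hat\beta$ its mode. The signed likelihood root of the augmented data is
$$R_\pi=\operatorname{sign}(v\cdot\hat\beta-\psi_0)\Big[2\Big\{L(\hat\beta)-\max_{v\cdot\beta=\psi_0}L(\beta)\Big\}\Big]^{1/2}.$$
Define
$$U_\tau^{\rm post}=\sup_{\pi\in\mathcal C_\tau}\Pi(H),\qquad U_\tau^{\rm lr}=\sup_{\pi\in\mathcal C_\tau}\{1-\Phi(R_\pi)\}. \tag{2}$$
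The *envelope interval* is the smallest closed interval that contains the equal-tailed $1-2\alpha$ credible interval for $v\cdot\beta$ under every $\pi\in\mathcal C_\tau$.

## Theoretical Properties

**Exact Validity.** Our main result follows. All proofs are in the *SI Appendix*.

**Theorem 1.** *There is a universal constant $C$ with the following property. Suppose Condition 1 holds and $\tau\ge Cp$. Then for every $v$, $\psi_0$, $\beta\in H$, and $\alpha\in(0,1/2)$,*
$$\mathbf P_\beta\big\{\min(U_\tau^{\rm post},U_\tau^{\rm lr})\le\alpha\big\}\le\alpha .$$
*In particular, for every $\beta\in\mathbb R^p$, the envelope interval misses $v\cdot\beta$ on each side with probability at most $\alpha$.*

There is no remainder term, and the weight does not depend on $n$, the covariates, $\beta$, or $\alpha$. By separation, the theorem also covers any fixed convex set that excludes the true $\beta$. The chance that all priors in $\mathcal C_\tau$ give such a set posterior probability at least $1-\alpha$ is at most $\alpha$.

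The proof has three main ideas.

1. Nuisance parameters can absorb a perturbation of the data. We prevent this by placing synthetic covariates where they are most informative about $v\cdot\beta$.
2. Along a suitable line in the parameter space, we compare posterior and sampling tails with a relative error. The error is small enough that $O(p)$ synthetic observations outweigh it.
3. Datasets that are atypical for the true nuisance parameter are charged to other null distributions. The size of the test then appears on both sides of an inequality, which removes the remainder term.

**Length of the Interval.** Suppose the information matrix $I=\operatorname{Cov}_\beta(T)$ is nonsingular, and put
$$\sigma_v^2=v^\top I^{-1}v,\qquad \iota=\max_{x\in\mathcal X}\frac{|x^\top I^{-1}v|}{\sigma_v},\qquad \rho^2=\max_{x\in\mathcal X}x^\top I^{-1}x .$$
Let $S_v=v^\top I^{-1}(T-\mathbb E_\beta T)/\sigma_v$ be the standardized efficient score.

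**Theorem 2.** *Under Condition 1, for every $\tau>0$,*
$$\mathbb E_\beta\sup_{\pi\in\mathcal C_\tau}\sup_{u\in\mathbb R}\left|\Pi\left\{\beta':\frac{v\cdot(\beta'-\beta)}{\sigma_v}\le S_v+u\right\}-\Phi(u)\right|\le(2\tau+6p)\iota+(8\tau+64p)\rho^2 .$$

When the bound tends to zero, the envelope interval has endpoints $v\cdot\beta+\sigma_v\{S_v\pm z_\alpha+o_P(1)\}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Its length then attains the Cramér–Rao benchmark, so exactness costs nothing to first order. If $\iota=O(n^{-1/2})$, $\rho^2=O(p/n)$, and $\tau=Cp$, the requirement is $p^2=o(n)$.

The supremum is inside the expectation. Theorem 2 therefore also applies to an ordinary catalytic prior whose synthetic responses and weight (at most $\tau$) are chosen from the data.

**The Necessary Weight.**

**Theorem 3.** *Fix $\eta\in(0,1)$ and $\alpha\in(0,1/2)$, and let $\tau=(1-\eta)p$. There are logistic regressions with $p\to\infty$ in which the coverage probability of the envelope interval tends to zero.*

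Hence $C\ge1$. In these examples, every rule for selecting a catalytic prior of weight at most $(1-\eta)p$ on $\mathcal X$ fails, even a rule that knows $\beta$.

## Discussion

Catalytic priors measure prior information in observations. Theorems 1 and 3 show that, in this unit, the worst-case gap between Bayesian and frequentist inference is of order $p$. The envelope interval can be wide or unbounded outside the range of Theorem 2, but it remains valid.

Three questions remain open.

1. Our constant is large and has not been computed, so the theorem identifies the order of the weight rather than a working value. The Clopper–Pearson case and Theorem 3 suggest asking whether $\tau=p$ suffices.
2. We give no efficient algorithm for the suprema in Eq. **2**.
3. We do not know whether offsets are needed for $U^{\rm post}_\tau$.

Offsets are needed for $U_\tau^{\rm lr}$. Take an intercept-only logistic model with $n\to\infty$ and a small null expected count $\lambda$. Without offsets, synthetic successes increase $R_\pi$, and a bounded weight of synthetic failures has a vanishing effect. One observed success then gives $R_\pi^2/2\ge\log(1/\lambda)-1-o(1)$. Thus $U^{\rm lr}_\tau=o(\lambda)$ on an event of probability about $\lambda$.

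---

# SI Appendix

Section 1 gives the reductions and two general lemmas. Section 2 proves Theorem 1. Sections 3 and 4 prove Theorems 2 and 3.

## 1. Preliminaries

Write $\|\theta\|=\max_{x\in\mathcal X}|x\cdot\theta|$. The dual norm $\|\cdot\|_*$ has unit ball $B$. Put $z=z_\alpha>0$ and $\ell=z^2/2$, so that $\alpha\asymp e^{-\ell}/(1+z)$.

The letters $C$ and $c$, and the constants implied by $O(\cdot)$ and $\asymp$, are absolute and may change between lines. We fix parameters in the following order:

- absolute constants $a_0,a_1,C_1$;
- $b=C_0p$, with $C_0$ a large integer;
- a small $s_0>0$;
- a large integer multiple $m$ of $b$.

All of these except the factor $p$ are universal. The constants $C$ and $c$ do not depend on $C_0$, $s_0$, or $m/b$.

### A. Reductions

We may assume that $\operatorname{Cov}(T)$ is nonsingular. To see this, adjoin $p$ independent logistic observations at a basis contained in $\mathcal X$. Every posterior of the enlarged model under $\mathcal C_\tau$ is a posterior of the original model under $\mathcal C_{\tau+p}$. Validity for the enlarged model therefore implies validity for the original one with $p$ more units of weight.

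Both quantities in Eq. **2** increase with $\psi_0$, so it suffices to treat parameters on the boundary of $H$. Take $\tau=2m+1$ and define
$$E=\{\min(U^{\rm post}_\tau,U^{\rm lr}_\tau)\le\alpha\},\qquad \alpha^*=\sup_{v\cdot\beta=\psi_0}\mathbf P_\beta(E).$$
The event $E$ is measurable because each supremum in Eq. **2** is lower semicontinuous in $T$. We must show that $\alpha^*\le\alpha$.

Fix $\beta_0$ on the boundary. Put $\theta=\beta-\beta_0$, index the distributions by $\theta$, and center $T$ under $\mathbf P=\mathbf P_0$. The log likelihood is $\theta\cdot T-A(\theta)$, where $A(\theta)=\log\mathbb Ee^{\theta\cdot T}$. Now $H=\{v\cdot\theta\le0\}$, and its boundary is the subspace $\mathcal L=v^\perp$.

### B. A sufficient condition for acceptance

Let $g(s)=\log\cosh(s/2)$. For a finitely supported probability measure $Q$ on $\mathcal X\cup-\mathcal X$ with mean $x_Q$, put
$$F_Q(\theta)=A(\theta)+m\int g(x\cdot\theta)\,Q(dx).$$
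Say that a pair $(t,F)$ *accepts* if
$$\int_{H^c}e^{\theta\cdot t-F}d\theta<\frac{1-\alpha}{\alpha}\int_He^{\theta\cdot t-F}d\theta
\quad\text{and}\quad
\sup_{H^c}(\theta\cdot t-F)<\ell+\sup_H(\theta\cdot t-F).$$
If $(t,F)$ accepts, then so does $(t-\xi v,F)$ for every $\xi\ge0$. We will repeatedly use the following fact:
$$\text{if }\big(T+m(y-\tfrac12)x_Q+\delta,\ F_Q\big)\text{ accepts for some }Q,\ y\in[0,1],\ \|\delta\|_*\le m,\text{ then }E\text{ fails.} \tag{S1}$$

To prove it, take synthetic covariates $x$ with weights $mQ\{x\}$, offsets $-x\cdot\beta_0$, and response $y$. A covariate in $-\mathcal X$ is realized by changing the signs of the covariate and offset and complementing the response. Up to a constant, these data contribute $m(y-\frac12)x_Q\cdot\theta-m\int g(x\cdot\theta)\,dQ$ to the log likelihood.

Next write $\delta=\sum\tau_jx_j$ with $x_j\in\mathcal X\cup-\mathcal X$ and $\sum\tau_j\le m$. Give these points response 1 and offsets tending to $-\infty$. Their likelihood, normalized at $\theta=0$, converges to $e^{\delta\cdot\theta}$ and is uniformly at most $\{1+o(1)\}e^{\delta\cdot\theta}$.

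Finally, make the prior proper by adding a basis with response $1/2$, offsets $-x\cdot\beta_0$, and vanishing weight. Use domination on $H^c$, and pointwise convergence with Fatou's lemma on $H$. Both strict inequalities then hold for some $\pi\in\mathcal C_\tau$. They say that $\Pi(H)>\alpha$ and $R_\pi<z$, which proves Eq. **S1**.

### C. Inequalities for cumulant functions

Let $F$ be a nonnegative combination of centered cumulant generating functions of variables as in Condition 1. Examples are $A$ and $F_Q$. Write
$$|h|_F^2=h^\top\nabla^2F(0)h,\qquad F_\theta(h)=F(\theta+h)-F(\theta)-h\cdot\nabla F(\theta),\qquad K_F(\theta)=\theta\cdot\nabla F(\theta)-F(\theta).$$

**Lemma 1.**

*(a) $e^{-\|h\|}\nabla^2F(\theta)\preceq\nabla^2F(\theta+h)\preceq e^{\|h\|}\nabla^2F(\theta)$. Hence $e^{-\|\theta\|}F\le F_\theta\le e^{\|\theta\|}F$, and $F(h)\le|h|_F^2$ when $\|h\|\le1$.*

*(b) $|w\cdot\nabla F(\theta)-w^\top\nabla^2F(0)\theta|\le\|w\|F(\theta)$.*

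*(c) If $\|\theta\|\le r$ and $r\ge1$, then $F(\theta)\le6rK_F(\theta)$ and $|\theta|_F^2\le3rF(\theta)$.*

*(d) If $\|w\|\le1$ and $|\eta|\le1$, then for all $\theta$ and $\lambda$, both $\eta\nabla^2F(\theta)[w,\lambda]$ and $\eta\nabla^3F(\theta)[w,w,\lambda]$ are at most $F_\theta(\lambda)+\eta^2\nabla^2F(\theta)[w,w]$.*

*(e) Let $\|w\|\le1$, and let $w\cdot T$ have standard deviation $\sigma_\theta$ under $\mathbf P_\theta$. Its distribution function is within $1/\sigma_\theta$ of the normal one with the same mean and variance. In particular, an interval of length $l$ has probability at most $(l+2)/\sigma_\theta$.*

*Proof.* Poisson terms are limits of binomial terms, so we may assume that all terms are bounded. Let $X$ be one $T_i$, tilted by $\theta$ and centered. Then $|w\cdot X|\le\|w\|$, and summing over terms gives
$$|\nabla^3F(\theta)[h,h,w]|\le\|w\|\,\nabla^2F(\theta)[h,h].$$
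Integration gives (a). Part (b) follows because the difference there equals $\int_0^1(1-s)\nabla^3F(s\theta)[\theta,\theta,w]\,ds$.

For (c), let $f(s)=\nabla^2F(s\theta)[\theta,\theta]$. Then $|f'|\le rf$, $F(\theta)=\int_0^1(1-s)f$, and $K_F(\theta)=\int_0^1sf$. Therefore
$$F(\theta)\le\int_0^1f\le3\int_{1/(2r)}^1f\le6rK_F(\theta),\qquad F(\theta)\ge f(0)\int_0^{1/r}(1-rs)e^{-rs}ds=\frac{f(0)}{er}.$$

For (d), the entropy inequality gives $\mathbb E[(1+\varphi)\lambda\cdot X]\le\log\mathbb Ee^{\lambda\cdot X}+\mathbb E\varphi^2$ whenever $|\varphi|\le1$ and $\mathbb E\varphi=0$. Take $\varphi=\eta w\cdot X$ or $\varphi=\eta\{(w\cdot X)^2-\mathbb E(w\cdot X)^2\}$, and sum over terms.

Part (e) is the Berry–Esseen theorem for independent summands, whose constant is less than 1. Here the third absolute moments sum to at most $\sigma_\theta^2$. ∎

### D. The nuisance score

For strictly convex $F$ as above, measure how atypical the nuisance part of $t$ is by
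$$k(t)=\sup_{\lambda\in\mathcal L}\{\lambda\cdot t-F(\lambda)-b\|\lambda\|\}.$$

**Lemma 2.** *Let $j\ge b$.*

*(a) If $k(t)\le j$, then $t=x+\xi v+\delta_0$, where $\|\delta_0\|_*\le9j$ and $x=\nabla^2F(0)h$ with $\|h\|\le1/4$ and $|h|_F^2\le5j$. Every such $x$ satisfies $|\theta\cdot x|\le F(\theta)/4+20j$ for all $\theta$.*

*(b) If $k(t)\le j$, there is a $\delta$ with $\|\delta\|_*\le10b$ such that*
$$\lambda\cdot(t-\delta)\le\Big(1-\frac{3b}{4j}\Big)F(\lambda)+20j\qquad(\lambda\in\mathcal L).$$

*(c) Let $\nu_{j,r}$ be the uniform distribution on $\{\lambda\in\mathcal L:\|\lambda\|\le r+1,\ F(\lambda)\le9rj\}$. For every $t$,*
$$\mathbf 1\{k(t)>j\}\le\sum_{r=1}^\infty e^{-j/2-b(r-1)/2}\int e^{\lambda\cdot t-F(\lambda)}\,\nu_{j,r}(d\lambda).$$

*Proof.* (a) Let $h$ maximize $h\cdot t-|h|_F^2/2$ over $\{h\in\mathcal L:\|h\|\le1/4\}$. The optimality condition gives the stated decomposition, with $\delta_0\cdot h=\|\delta_0\|_*/4$. Hence
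$$|h|_F^2+\|\delta_0\|_*/4=h\cdot t\le2\{F(h/2)+b/8+j\}\le|h|_F^2/2+9j/4 .$$
This gives the bounds on $h$ and $\delta_0$. The bound on $\theta\cdot x$ is Lemma 1(d) with $w=4h$ and $\eta=\pm1$.

(b) On $\mathcal L$, the convex function $F(\lambda)+j-\lambda\cdot t$ lies above the concave function $-b\|\lambda\|$. Separate them by an affine function and extend by the Hahn–Banach theorem. This gives $\delta_1$ with $\|\delta_1\|_*\le b$ and $\lambda\cdot(t-\delta_1)\le F(\lambda)+j$ on $\mathcal L$. Take $\delta=(1-b/j)\delta_1+(b/j)\delta_0$.

(c) Suppose $k(t)>j$. Along some ray from the origin, let $\lambda_*$ be the first point at which the concave function defining $k(t)$ reaches $j$. Its radial derivative there is nonnegative, so $K_F(\lambda_*)\le j$. With $r=\lceil\|\lambda_*\|\rceil$, Lemma 1(c) gives $F(\lambda_*)\le6rj$.

Let $\Omega_0=\{h\in\mathcal L:\|h\|\le1,\ |h|_F^2\le p\}$. For $h\in e^{-r}\Omega_0$,
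$$F_{\lambda_*}(h)\le p,\qquad h\cdot\nabla F(\lambda_*)\le F(h)+K_F(\lambda_*)\le p+j .$$
Thus $\lambda_*+h$ lies in the support of $\nu_{j,r}$. By symmetry, at least half of these $h$ satisfy $h\cdot\{t-\nabla F(\lambda_*)\}\ge0$. For them, the integrand is at least $e^{j+b(r-1)-p}$.

By Lemma 1(c), the support of $\nu_{j,r}$ lies in $Cr\sqrt{j/p}\,\Omega_0$. The $r$th integral is therefore at least
$$\tfrac12\big(Cre^r\sqrt{j/p}\big)^{-p}e^{j+b(r-1)-p},$$
which exceeds $e^{j/2+b(r-1)/2}$ when $C_0$ is large. ∎

Suppose $\tilde T$ is $T$ plus independent centered synthetic terms, and $k$ is defined from the cumulant generating function of $\tilde T$. Multiply (c) by $\mathbf 1_E$ and take expectations. Each $\lambda\in\mathcal L$ is a boundary parameter, so
$$\mathbf P\{E,\ k(\tilde T)>j\}\le2e^{-j/2}\alpha^*\qquad(j\ge b). \tag{S2}$$

## 2. Proof of Theorem 1

### A. Least favorable synthetic covariates

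Let $G(\theta)=A(\theta)+mg(\|\theta\|)=\max_QF_Q(\theta)$, and let $G^*$ be its convex conjugate. Suppose $t\in\partial G(\theta)$ with $s=\|\theta\|>0$. Then $t=\nabla A(\theta)+mg'(s)x_Q$ for some $Q$ supported on $\{x:x\cdot\theta=s\}$. For $F=F_Q$,
$$\nabla F(\theta)=t,\qquad F(\theta)=G(\theta),\qquad G^*(t)=K_F(\theta)\ge m\{sg'(s)-g(s)\}\ge cm\min(s,1)^2 . \tag{S3}$$

Choose $\xi_1>0$ so that
$$\max_{\|\theta\|\le1}\{\xi_1v\cdot\theta-G(\theta)\}=\ell .$$
Let $\theta_1$ be the maximizer, and put $s_1=\|\theta_1\|$. Note that $v\cdot\theta_1>0$. We distinguish two cases according to the size of $s_1$.

### B. Moderate levels: $s_1\le s_0$

Here the constraint is inactive, so $\xi_1v\in\partial G(\theta_1)$. Take $F=F_Q$ from Eq. **S3**, and put
$$w=\theta_1/s_1,\qquad \sigma^2=|w|_F^2\ge m/4,\qquad \mu=w\cdot\nabla F(\theta_1),\qquad \epsilon=s_1+1/\sigma .$$
Our choices of $s_0$ and $m$ make $\epsilon$ as small as needed. Since $\ell=s_1\mu-F(\theta_1)$, Lemma 1(a) gives
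$$z=s_1\sigma\{1+O(\epsilon)\},\qquad \mu=z\sigma\{1+O(\epsilon)\},\qquad e^{-\ell}/\sigma\asymp\alpha\epsilon . \tag{S4}$$

We first bound the posterior tail.

**Lemma 3.** *Suppose $\lambda\cdot t\le(1-\gamma)F(\lambda)+\kappa$ on $\mathcal L$, where $8\sqrt\epsilon\le\gamma\le1$ and $\kappa\ge0$. Put $D=(\kappa+2p)/\gamma$. If $w\cdot t\le\mu-4D-a_0$, then $(t,F)$ accepts.*

*Proof.* **Part 1: eliminating the nuisance parameter.** Write $\theta=sw+\lambda$ with $\lambda\in\mathcal L$, so that $H=\{s\le0\}$. Let $|s|\le\omega:=\sqrt\epsilon$.

The function $s\mapsto\lambda\cdot\nabla F(sw)$ vanishes at $0$ and at $s_1$. Its absolute value is thus at most $|s||s-s_1|/2$ times its largest absolute second derivative on $[-\omega,\omega]$. Apply Lemma 1(d) with $\eta=\pm(s-s_1)$, together with Lemma 1(a). With $V(\lambda)=F(\lambda)-\lambda\cdot t$, we obtain
$$\big|\theta\cdot t-F(\theta)-\{s\,w\cdot t-F(sw)-V(\lambda)\}\big|\le4|s|\{F(\lambda)+\sigma^2(s-s_1)^2\}.$$
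Put $u=4|s|/\gamma\le1/2$. The hypothesis gives $4|s|F\le u(V+\kappa)$. Because $V$ is convex and $V(0)=0$,
$$-V((1+u)\lambda)-u\kappa\le-V(\lambda)\pm4|s|F(\lambda)\le-V((1-u)\lambda)+u\kappa .$$

Let $\mathcal M(s)$ be either the integral or the supremum of $e^{\theta\cdot t-F(\theta)}$ over $\lambda$, normalized so that $\mathcal M(0)=1$. Both versions are log-concave, the first by Prékopa's theorem on marginals. Rescaling $\lambda$ in the last display shows that, for either version,
$$\big|\log\mathcal M(s)-s\,w\cdot t+F(sw)\big|\le4|s|\{D+\sigma^2(s-s_1)^2\}\qquad(|s|\le\omega). \tag{S5}$$

**Part 2: the alternative.** For $0\le s\le\omega$, put $y=\sigma(s-s_1)$. We have $s\mu-F(sw)=\ell-F_{\theta_1}((s-s_1)w)$. Hence Eq. **S5** gives
$$\log\mathcal M(s)\le\ell-a_0s-\tfrac12y^2\{1-9(s+s_1)\}\le\ell-a_0s-y^2/4 .$$
Since $s_1\le\omega^2$ and $\ell\le\sigma^2\omega^4$, this implies $\log\mathcal M(\omega)\le-\sigma^2\omega^2/20$. By concavity, $\log\mathcal M(s)\le-\sigma^2\omega s/20$ for $s\ge\omega$. Thus $\sup_{s\ge0}\log\mathcal M(s)<\ell$, which gives the second requirement for acceptance.

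For the integral, we use four facts:

- $s+s_1\le2\epsilon(1+|y|)$;
- $s\ge\epsilon$ whenever $y\ge1$;
- $\sigma^2\omega^2\ge1/\epsilon$;
- $\Phi(\sigma s_1)=1-\alpha+O(\epsilon)$.

Provided that $a_0\epsilon\le1$, they yield
$$\sigma\int_0^\infty\mathcal M(s)\,ds\le\sqrt{2\pi}\,e^\ell\,(1-\alpha+C\epsilon-ca_0\epsilon).$$

**Part 3: the null.** For $-\omega\le s\le0$, put $y=-\sigma s$. Eqs. **S4** and **S5** give
$$\log\mathcal M(s)\ge-zy-y^2/2-C\epsilon(zy+y^3).$$
The function $e^{-zy-y^2/2}$ has integral $\sqrt{2\pi}\,e^\ell\alpha$ over $y>0$. Under the corresponding density, $zy$ and $y^3$ have bounded means, and $\{y>\sigma\omega\}$ has probability $O(\epsilon)$. Therefore
$$\sigma\int_{-\infty}^0\mathcal M(s)\,ds\ge\sqrt{2\pi}\,e^\ell\,\alpha(1-C\epsilon).$$
The first requirement for acceptance follows when $a_0$ is a large absolute constant. ∎

**Locating the rejection region.** Let $N\sim\mathrm{Binomial}(m,1/2)$ be independent of the data. Put
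$$\tilde T=T+(N-m/2)x_Q,\qquad S=w\cdot\tilde T .$$
The cumulant generating function of $\tilde T$ is $\tilde F(\theta)=A(\theta)+mg(x_Q\cdot\theta)\le F(\theta)$. The functions $\tilde F$ and $F$, and their gradients, agree on the line spanned by $w$. Define $k=k(\tilde T)$ using $\tilde F$, and let $j_0=b+\lceil2\log(1/\epsilon)\rceil$.

Suppose $k\le j$ with $b\le j\le j_0$. By Lemma 2(b), Lemma 3 applies to $t=\tilde T-\delta$ with $\gamma=3b/(4j)\ge8\sqrt\epsilon$ and $\kappa=20j$. Eq. **S1** with $y=N/m$ then gives
$$E\cap\{k\le j\}\subset\{S>\mu-Cj^2/b\}. \tag{S6}$$

When $k\le b$, we can do better. Put $a=200b+a_0+a_1$, and take $m\ge16a^2/b$. Lemma 1(d) gives $us\le g(s)+4u^2$ for $|u|\le1/4$, so
$$-a\,x_Q\cdot\lambda\le\tfrac m4g(x_Q\cdot\lambda)+16a^2/m\le\tilde F(\lambda)/4+b .$$
Thus Lemma 3 applies to $t=\tilde T-\delta-ax_Q$ with $\gamma=1/2$, $\kappa=21b$, and $D\le46b$. Since $w\cdot t\le S+10b-a$,
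$$E\cap\{k\le b\}\subset\{S>\mu+a_1\}. \tag{S7}$$
Together, Eqs. **S6** and **S7** give
$$E\cap\{k\le j_0\}\subset\{S>\mu+a_1\}\cup\bigcup_{j=b}^{j_0-1}W_j,\qquad W_j=\{k>j,\ \mu-Cj^2/b<S\le\mu+a_1\}.$$

**Bounding its probability.** Tilt the distribution of $\tilde T$ by $\theta_1$. Then $d\mathbf P/d\mathbf P_{\theta_1}=e^{-\ell-s_1(S-\mu)}$. Under the tilt, $S$ has mean $\mu$ and standard deviation $\sigma_1=\sigma\{1+O(\epsilon)\}$. By Lemma 1(e) and Eq. **S4**, provided that $a_1\epsilon\le1$,
$$\mathbf P(S>\mu+a_1)\le e^{-\ell}\left\{\int_{a_1/\sigma_1}^\infty e^{-s_1\sigma_1y}\,d\Phi(y)+\frac2{\sigma_1}\right\}\le\alpha(1+C\epsilon-ca_1\epsilon).$$
Choose $a_1$ so that this is at most $\alpha(1-2\epsilon)$.

For $W_j$, use the same tilt and then Lemma 2(c). This replaces $\mathbf P_{\theta_1}$ by $\mathbf P_{\theta_1+\lambda}$, multiplied by $\exp\{\tilde F(\theta_1+\lambda)-\tilde F(\theta_1)-\tilde F(\lambda)\}$. Because $\lambda\cdot\nabla\tilde F(\theta_1)=0$, the exponent equals
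$$\tilde F_{\theta_1}(\lambda)-\tilde F(\lambda)\le2s_1\tilde F(\lambda)\le18s_1rj .$$
Under $\mathbf P_{\theta_1+\lambda}$, the standard deviation of $S$ is at least $c\sigma e^{-r}$. Lemma 1(e) therefore gives
$$\mathbf P(W_j)\le\frac{C(j^2+a_1)e^{-\ell}}{\sigma}\sum_{r\ge1}\exp\Big\{\frac{Cs_1j^2}{b}+18s_1rj+r-\frac j2-\frac{b(r-1)}2\Big\}.$$
The ratio $s_1j/b\le\epsilon\{2+2\log(1/\epsilon)\}$ is small. Hence $\mathbf P(W_j)\le C\alpha\epsilon(j^2+a_1)e^{-j/4}$. For large $C_0$, these bounds sum to at most $\alpha\epsilon$ over $j\ge b$.

Finally, Eq. **S2** gives $\mathbf P(E,\,k>j_0)\le\epsilon\alpha^*$. We conclude that
$$\mathbf P(E)\le(1-\epsilon)\alpha+\epsilon\alpha^* . \tag{S8}$$

### C. Extreme levels: $s_1>s_0$

No normal approximation is available here. However, the synthetic data gain a factor exponential in $m$, so we can afford losses that are exponential in $b$.

The objective defining $\theta_1$ has nonnegative radial derivative at $\theta_1$. Therefore
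$$\ell\ge K_A(\theta_1)+cms_0^2. \tag{S9}$$
Define $k=k(T)$ using $A$, and let
$$\mathcal U=\{\nabla^2A(0)h:\|h\|\le1/4,\ |h|_A^2\le5b\}.$$
For $x\in\mathcal U$, Lemma 2(a) gives $G^*(x)\le20b$ and $G^*(2x)<\infty$. Since $G$ is coercive, $x$ is interior to the domain of $G^*$. By Eq. **S3**, $\|\nabla G^*(x)\|\le1$.

Because $G$ is strictly convex, $\nabla G^*$ is continuous on the interior of this domain, and its norm tends to infinity at the boundary (ref. 21, Theorem 26.3). Also, $G^*(x+\xi v)\to\infty$ as $\xi\to\infty$. So there is a $\xi_x>0$ such that $t_x=x+\xi_xv$, $\theta_x=\nabla G^*(t_x)$, and $J_x=G^*(t_x)$ satisfy
$$J_x+C_1b(1+\|\theta_x\|)=\ell . \tag{S10}$$
We have $J_x\ge100b$, by Eq. **S9** if $\|\theta_x\|\le1$ and by Eq. **S3** otherwise. Let $r=\lceil\|\theta_x\|\rceil$, and take $F=F_Q$ from Eq. **S3** at $\theta_x$. Then
$$\xi_xv\cdot\theta_x\ge J_x-G^*(x)\ge J_x/2,\qquad|\theta_x|_F^2\le18r^2J_x,\qquad t_x=\int_0^1\nabla^2F(s\theta_x)\theta_x\,ds . \tag{S11}$$

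**Lemma 4.** *The pair $(t_x,F)$ accepts.*

*Proof.* Write $J=J_x$. The maximum of $\theta\cdot t_x-F(\theta)$ is $J<\ell$, and its value at $0\in H$ is zero. This gives the second requirement.

Let $\mathcal K=\{F\le b\}$. We have $F_{\theta_x}(h)\ge F(e^{-r}h)$, and $\{F\le ib\}\subset i\mathcal K$ for $i\ge1$. Hence
$$\int e^{\theta\cdot t_x-F}d\theta\le e^{J+pr}\int e^{-F}d\theta\le2e^{J+pr}\operatorname{vol}(\mathcal K).$$

Put $f(\theta)=\xi_xv\cdot\theta=\theta\cdot(t_x-x)$. Apply Lemma 1(d) in Eq. **S11**, with $w=\theta_x/r$ and $\eta=\pm\sqrt{b/J}$. This shows that $|f|\le\Lambda:=e^{Cr}\sqrt{bJ}$ on $\mathcal K$. For $0<q\le1/2$, consider the affine map
$$\theta\mapsto q\Big[\theta-\Big\{f(\theta)-\frac{f(\theta)}\Lambda+1\Big\}\frac{\theta_x}{f(\theta_x)}\Big].$$
It has determinant $q^p/\Lambda$ and sends $\mathcal K$ into $\{-1\le f\le0\}\subset H$.

The image of $\theta\in\mathcal K$ is $q\theta+\zeta\theta_x$ with $|\zeta|\le6q\Lambda/J$. Take $q=e^{-C'r}$ with $C'$ a large absolute constant. Then $2\zeta\theta_x\in\mathcal K$ by Eq. **S11** and Lemma 1(a), so the image lies in $\mathcal K$ by convexity. On the image, $\theta\cdot t_x-F(\theta)=f(\theta)+\theta\cdot x-F(\theta)\ge-Cb$.

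The proportion of the total integral that lies in $H$ is therefore at least $e^{-J-Cbr}/\sqrt J$. By Eq. **S10**, this exceeds $e^{-\ell}/\sqrt\ell\ge\alpha$ when $C_1$ is a large absolute constant. ∎

**Lemma 5.** *If $\lceil\|\theta_x\|\rceil=\lceil\|\theta_{x'}\|\rceil=r$, then $|\theta_x-\theta_{x'}|_A^2\le e^{Cr}b$. Moreover, $\|\theta_x\|\ge s_0/2$ for every $x\in\mathcal U$.*

*Proof.* Write $(\theta,t,\xi,J)$ for the quantities attached to $x$, and use primes for those attached to $x'$. When $r=1$, we also allow $(x',\theta',t',\xi',J')=(0,\theta_1,\xi_1v,\xi_1,\ell)$.

In all cases, $\theta$ and $\theta'$ maximize their respective objectives over the ball of radius $r$. Eqs. **S9**–**S11** give
$$|J-J'|\le Cbr,\qquad \xi'v\cdot\theta'\ge J'/2,\qquad |\theta'|_A^2\le18r^2J'.$$
Optimality gives
$$\theta'\cdot(t-t')\le J-J'\le\theta\cdot(t-t'),\qquad t-t'=(\xi-\xi')v+(x-x').$$
Use the left inequality if $\xi\ge\xi'$ and the right one otherwise. Since $|h\cdot(x-x')|\le C\sqrt b\,|h|_A$ for every $h$, and $J,J'\ge100b$, we obtain
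$$|\xi-\xi'|/\xi\le e^{Cr}\sqrt{b/J}.$$

Put $\Delta=\theta'-\theta$. By Eq. **S11** and the Cauchy–Schwarz inequality, $\xi|\Delta\cdot v|=|\Delta\cdot(t-x)|\le e^{Cr}\sqrt J\,|\Delta|_F$. Consequently,
$$\tfrac12e^{-r}|\Delta|_F^2\le F_\theta(\Delta)\le G(\theta')-G(\theta)-t\cdot\Delta\le\Delta\cdot(t'-t)\le e^{Cr}\sqrt b\,|\Delta|_F .$$
The third inequality uses the optimality of $\theta'$. Every term in this chain is thus at most $e^{Cr}b$, which proves the first claim.

Now suppose $\|\theta\|<s_0/2$, and take $\theta'=\theta_1$. The middle term of the chain is at least $cm(s_1-\|\theta\|)^2\ge cms_0^2/4$, because $g$ is strongly convex on $[0,1]$. This contradicts the bound $Cb$ when $m/b$ is large. ∎

**Locating the rejection region.** On $E\cap\{k\le b\}$, Lemma 2(a) gives $T=x+\xi v+\delta_0$ with $x\in\mathcal U$ and $\|\delta_0\|_*\le9b$. Lemma 4 and Eq. **S1** force $\xi>\xi_x$. With $r=\lceil\|\theta_x\|\rceil$, Eq. **S10** and Lemma 5 yield
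$$\theta_x\cdot T-A(\theta_x)\ge J_x+mg(\|\theta_x\|)-9br\ge y_r+b,\qquad y_r:=\ell+cms_0^2r .$$

Let $\Omega=\{h:\|h\|\le1,\ |h|_A^2\le b\}$. As in Lemma 2(c), at least half of the points $\theta\in\theta_x+e^{-r}\Omega$ satisfy $\theta\cdot T-A(\theta)\ge y_r$. By Lemma 5, all these points lie in a nonrandom set of volume at most $e^{Cpr}\operatorname{vol}(\Omega)$, contained in $\{\|\theta\|\le2r\}$. Fubini's theorem gives
$$\mathbf P(E,\,k\le b)\le\sum_{r\ge1}e^{Cpr}\sup_{\|\theta\|\le2r}\mathbf P\{\theta\cdot T-A(\theta)\ge y_r\}.$$

**Bounding its probability.** For $\|\theta\|\le2r$ and $y\ge1$, we claim that
$$\mathbf P\{\theta\cdot T-A(\theta)\ge y\}\le e^{Cr}e^{-y}/\sqrt y .$$
If $|\theta|_A^2\le e^{-4r}y/2$, Markov's inequality bounds the probability by $\exp\{A(2\theta)-2A(\theta)-2y\}\le e^{-3y/2}$. Otherwise, $\theta\cdot T$ has standard deviation at least $e^{-Cr}\sqrt y$ under $\mathbf P_\theta$. Change measure to $\mathbf P_\theta$, split $[y,\infty)$ into unit intervals, and apply Lemma 1(e) to each. This proves the claim.

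Since $\alpha\asymp e^{-\ell}/\sqrt\ell$ in the present case,
$$\mathbf P(E,\,k\le b)\le C\alpha\sum_{r\ge1}e^{(Cp-cms_0^2)r}\le\alpha/2$$
when $m/b$ is large. Adding Eq. **S2** with $j=b$ gives
$$\mathbf P(E)\le\alpha/2+\alpha^*/2 . \tag{S12}$$

### D. Synthesis

Suppose $\alpha^*>\alpha$. Every boundary point $\beta_0$ satisfies either Eq. **S8**, with $\epsilon\le1/2$, or Eq. **S12**. In both cases, $\mathbf P_{\beta_0}(E)\le(\alpha+\alpha^*)/2$. Taking the supremum over $\beta_0$ gives $\alpha^*\le\alpha$, a contradiction. The total weight used is at most $2m+1+p$, which is bounded by a universal multiple of $p$.

If $v\cdot\beta$ lies below the envelope interval, then $U_\tau^{\rm post}\le\alpha$ for $\psi_0=v\cdot\beta$. Replacing $v$ by $-v$ handles the other side. ∎

## 3. Proof of Theorem 2

We apply Stein's method along the least favorable direction. This is an infinitesimal form of the change of variables used in ref. 22.

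Center at the true $\beta$. Let $\varphi=\log\pi$, so that $\|\nabla\varphi\|_*\le\tau$, and write $\langle\cdot\rangle$ for posterior expectation. Integration by parts is justified because the posterior is smooth, proper, and log-concave.

We may assume $\tau\rho^2\le1/8$, since otherwise the bound exceeds 1. Put $\chi^2=T^\top I^{-1}T$, which has mean $p$. The event $\rho\chi\le1/8$ fails with probability at most $64p\rho^2$, and we work on this event.

Let $\Gamma(\theta)=\theta\cdot\nabla A(\theta)\ge A(\theta)$. Lemma 1(a) gives $\Gamma\ge|\theta|_A^2/(1+\|\theta\|)$. Since $\|\theta\|\le\rho|\theta|_A$, it follows that $|\theta|_A\le\rho\Gamma+\sqrt\Gamma$. Put $Z=\chi+\tau\rho$, so that $\rho Z\le1/4$. Integration by parts gives
$$\langle\Gamma\rangle=p+\langle\theta\cdot(T+\nabla\varphi)\rangle\le p+Z\langle\rho\Gamma+\sqrt\Gamma\rangle\le p+\tfrac12\langle\Gamma\rangle+Z^2 .$$
Hence $\langle A\rangle\le2p+4\chi^2+\tau/2$.

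Let $w=I^{-1}v/\sigma_v$, so that $\|w\|=\iota$, and let $X=v\cdot\theta/\sigma_v-S_v$. For each $u$, there is a function $f$ with $|f|\le1$ and $f'(x)-xf(x)=\mathbf 1\{x\le u\}-\Phi(u)$ (ref. 23, Chapter 2). Integrating by parts in the direction $w$ gives
$$\langle f'(X)-Xf(X)\rangle=\big\langle f(X)\{w\cdot\nabla A(\theta)-w^\top I\theta-w\cdot\nabla\varphi\}\big\rangle .$$
By Lemma 1(b), the absolute value is at most $\iota(\langle A\rangle+\tau)\le\iota(2p+4\chi^2+2\tau)$. This bound is uniform in $\pi$ and $u$. Take expectations and add the probability of the excluded event. ∎

## 4. Proof of Theorem 3

Take $\mathcal X=\{e_1,\dots,e_p\}$, with $N=p^4$ binary observations at each $e_i$. Let every success probability be $\mu/N$ with $\mu=\sqrt p$, and let $v=(1,\dots,1)$. The group totals $Y_i$ can be coupled to equal independent Poisson$(\mu)$ variables with probability tending to one. In particular, $\max_i|Y_i/\mu-1|\to0$ in probability.

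Every $\pi\in\mathcal C_\tau$ is a product density. Its $i$th factor has logarithmic derivative at most $\tau_i$, where $\sum\tau_i\le\tau$. By the likelihood ratio order, the posterior of $v\cdot\beta$ is stochastically smaller than a sum of independent logits of $\mathrm{Beta}(Y_i+\tau_i,\,N-Y_i-\tau_i)$ variables.

Uniformly in $\pi$, this sum has variance $O_P(p/\mu)$. Writing $\Psi$ for the digamma function, its mean minus the true $v\cdot\beta$ is at most
$$\sum_{i=1}^p\{\Psi(Y_i+1)-\log\mu\}-\sum_{i=1}^p\frac1{Y_i}+\tau\max_i\Psi'(Y_i)+o_P(1).$$

For a Poisson variable $Y$, we have $\mathbb E\Psi(Y+1)=\log\mu+\int_\mu^\infty u^{-1}e^{-u}du$. The Poisson Poincaré inequality gives $\operatorname{Var}\Psi(Y+1)\le\mu\,\mathbb E(Y+1)^{-2}\le2/\mu$. The first sum is therefore $O_P(p^{1/4})$, whereas the next two terms together equal $-\{\eta+o_P(1)\}\sqrt p$.

The standard deviation of the dominating sum is only $O_P(p^{1/4})$. By Chebyshev's inequality, the upper endpoint of the envelope interval lies below the true value with probability tending to one. ∎
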